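# Noise Keeps Time: Optimal DTW-Certified Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector is certified under Dynamic Time Warping (DTW) when no series within a given DTW radius of its input changes its decision. The existing DTW certificate is transferred from an $\ell_2$ certificate, and the best achievable radius has been unknown. We determine this radius for signals observed in Gaussian sensor noise. For oversampled signals, its square equals an explicit elastic distance, up to universal constants and a discretization error. Amplitude differences count only up to the noise level. A relative speed change $\epsilon$ has a per-sample cost of order $\epsilon^2$ in one channel, $\epsilon^2\log(1/\epsilon)$ in two, and $C\epsilon^{1+2/C}$ in $C\ge3$ channels. A deterministic, polynomial-time detector attains this radius without knowing the anomaly, by reading the noise as a clock. On series of length $T$, it certifies radii of order $\sqrt T$ in cases where every $\ell_2$-transferred radius tends to zero. We also find the optimal radius for typical weak, rough anomalies, up to logarithmic factors. There DTW attacks are polynomially stronger than $\ell_2$ attacks against every detector.

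## 1 Introduction

Time-series models can be fooled by perturbations that are small in DTW distance [2], and an $\ell_2$ guarantee does not by itself exclude such perturbations. Liu, Alpcan, Leckie and Erfani [1] gave the first DTW certificate. They obtain an $\ell_2$ certificate by randomized smoothing [3] and fit a DTW ball inside it using the Keogh lower bound [4]. They ask whether tighter lower bounds give larger radii, and whether the sampling cost can be reduced.

Behind both questions lies a more basic one: *at what DTW radius can an anomaly be detected at all?* For $\ell_2$ attacks on a signal in Gaussian noise, the answer is essentially half the distance between the normal and anomalous signals [6]. That argument does not extend to DTW, whose balls are non-convex and depend on the noise in their centers.

We show that this dependence decides the answer. A noiseless, finely sampled signal can be sped up almost for free, because consecutive samples nearly coincide. Noisy samples do not. To speed up a noisy series unnoticed, an attacker must merge neighboring samples and then repair the distribution of the remaining gaps. A defender can count the gaps to recover the elapsed time. We construct an attack and a defense of this kind whose costs agree up to a constant.

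Our contributions are:

- **The optimal radius.** We give a formula for the best DTW radius of any detector, for every pair of oversampled signals (Theorem 3.4).
- **A detector that attains it.** It uses only the normal model. Its certificate is deterministic and valid at every input (Section 3.3).
- **A polynomial separation from $\ell_2$.** In unit noise and one channel, a polylogarithmic DTW budget erases a typical anomaly of norm $T^{1/4}$, and the exponent is optimal (Theorem 3.5).
- **A limit on $\ell_2$ transfer.** On noisy data with anomalies of moderate size, no choice of DTW lower bound gives a non-vanishing radius (Proposition 4.1).

## 2 Related Work

**Certified Robustness.** The closest work is [1]. Randomized deletion certifies edit distance on discrete sequences [5]. Neither work bounds the radius achievable by arbitrary detectors. Such bounds for norm-bounded attacks were obtained through couplings in [6, 7], and Lemma 3.1 is their argument. Inequality (3) below is a Lagrangian transport bound of the kind used in [8].

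**Elastic Distances.** Sums over increments are known warping invariants [9], and counting fluctuations to measure time is the classical idea of a quadratic-variation clock. The Fisher–Rao geometry of warps [10] and Hellinger warping penalties [11] have been adopted as modeling choices. Here that penalty is derived from plain DTW and noise. The split between one, two and more channels parallels the one in optimal matching [12].

**Detecting Hidden Paths.** Arias-Castro, Candès, Helgason and Zeitouni [14] hide a lattice path in Gaussian noise using a second-moment argument and unpredictable walks [15, 16]. We borrow this method for Theorem 3.5. In their model the noise is added after the path is chosen. Our attacker must warp the noise together with the signal, and pay for doing so.

## 3 Optimal DTW-Certified Defense in Time-Series Anomaly Detection

### 3.1 Problem Setup

**Data and Detector.** A series $x\in\mathbb R^{T\times C}$ has samples $x_1,\dots,x_T\in\mathbb R^C$, where $T\ge2$. We write $|\cdot|$ for the Euclidean norm of a sample and $\|\cdot\|$ for that of a series. *White noise* is a sequence of independent $\mathcal N(0,I_C)$ vectors $\xi_t$. Normal and anomalous data have the laws of
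$$X_t=\mu(t)+\sigma\xi_t\qquad\text{and}\qquad Y_t=\nu(t)+\sigma\xi_t .$$
Here $\sigma$ is the level of *sensor* noise, which is present before the attack. A detector is a Borel map $d:\mathbb R^{T\times C}\to\{0,1\}$.

**Distance Metric.** A warping path runs from $(1,1)$ to $(T,T)$ by moves $(1,0)$, $(0,1)$ and $(1,1)$. The quantity $\mathrm{DTW}(x,x')^2$ is the minimum of $\sum_{(i,j)}|x_i-x'_j|^2$ over such paths.

**Threat Model.** As in [1], the attacker knows the detector, is computationally unbounded, and may either hide an anomaly or cause a false alarm. It replaces $x$ by any element of
$$\mathcal B(x,e)=\{x'\in\mathbb R^{T\times C}:\mathrm{DTW}(x,x')\le e\}.$$

**Certified Defense Goal.** The certified accuracies of $d$ at radius $e$ are
$$A_0=\mathbb P[d=0\text{ on }\mathcal B(X,e)],\qquad A_1=\mathbb P[d=1\text{ on }\mathcal B(Y,e)].$$
The *optimal radius* $e^*$ is the supremum of the $e$ at which some detector has $A_0,A_1\ge3/4$.

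The letters $c,K$ denote positive constants that may change from line to line. They are universal unless they carry subscripts. All proofs take $\sigma=1$, by scaling.

### 3.2 Theoretical Analysis of the Optimal Radius

**The Elastic Distance.** For $\epsilon\in[0,1]$, let
$$\psi(\epsilon)=\begin{cases}\epsilon^2,&C=1,\\ 2\epsilon^2\,(1+\log(1/\epsilon)),&C=2,\\ C\epsilon^{1+2/C},&C\ge3,\end{cases}$$
with $\psi(0)=0$. For signals $\mu,\nu:[1,T]\to\mathbb R^C$, define
$$\Lambda=\inf_\varphi\int_1^T\Big(\min\big\{|\mu(s+\varphi(s))-\nu(s-\varphi(s))|^2,\ C\sigma^2\big\}+\sigma^2\psi(|\varphi'(s)|)\Big)\,ds.\tag{1}$$
The infimum is over 1-Lipschitz $\varphi$ with $\varphi(1)=\varphi(T)=0$. These describe all monotone alignments of the two time axes.

We have $\psi(1)=C$, the ratio $\psi(\epsilon)/\epsilon$ is nondecreasing, and $\psi(\epsilon)/\epsilon^2$ is nonincreasing. Hence $C\epsilon^2\le\psi(\epsilon)\le C\epsilon$, the function $\psi$ is $2C$-Lipschitz, and $\psi(\epsilon')\le r^2\psi(\epsilon)$ whenever $\epsilon'\le r\epsilon$ and $r\ge1$. If $\epsilon$ is random with mean $m>0$, averaging the inequality $\psi(\epsilon)\ge(2\epsilon/m-1)\psi(m/2)$ gives
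$$\psi(\mathbb E\epsilon)\le4\,\mathbb E\psi(\epsilon).\tag{2}$$

**Attacks via Couplings.** To defeat every detector, it suffices to move both classes to a common series.

**Lemma 3.1.** *Suppose that $X$, $Y$ and a random $x'\in\mathbb R^{T\times C}$ can be coupled so that $\mathbb E[\mathrm{DTW}(X,x')^2+\mathrm{DTW}(Y,x')^2]\le D$. Then every detector has $A_0+A_1\le1+D/e^2$. In particular, $(e^*)^2\le2D$.*

*Proof.* When $x'$ lies in both balls, the two certified events cannot both occur. By Markov's inequality, $x'$ misses one of the balls with probability at most $D/e^2$. ∎

The next lemma bounds the cost of shortening white noise by one sample. Write $G^{(i)}$ for the sequence $G$ with its $i$-th entry repeated once.

**Lemma 3.2 (Merging).** *Let $V$ be white noise of length $2q$, where $q\ge1$. It can be coupled with an index $J$ and sequences $G,U$ of length $2q-1$ such that:*

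1. *$J$ is uniform on $\{1,3,\dots,2q-1\}$. Given $J$, the entries of $G$ are independent, with $G_J\sim\mathcal N(0,I_C/2)$ and the others standard Gaussian.*
2. *$U$ is white noise.*
3. *$\mathbb E\|V-G^{(J)}\|^2$ and $\mathbb E\|V-U^{(J)}\|^2$ are at most $Kq\,\psi(1/q)$.*

**Defenses via Probes.** A *probe* is a pair of functions of two samples $y,z\in\mathbb R^C$: a scalar- or vector-valued statistic $H$ and a slack $W\ge0$. Both must vanish when $y=z$, and for all arguments
$$|H(y,z)-H(y',z')|\le W(y,z)+|y-y'|^2+|z-z'|^2.\tag{3}$$
Let $\bar H=\mathbb EH(\xi,\xi')$ and $\bar W=\mathbb EW(\xi,\xi')$ for independent standard Gaussian $\xi,\xi'$. Put $c_0=10^{-4}$.

**Lemma 3.3 (Probes).** *For each $\epsilon\in(0,1]$ the following two probes exist. In both, $|H|\le C$, $W\le C$, and $W$ depends only on $|y-z|$.*

1. *A clock probe, in which $H$ also depends only on $|y-z|$. With $\kappa=c_0\psi(\epsilon)/\epsilon$, it has $\bar H\ge\kappa/2$ and $\bar W\le\kappa\epsilon/8$.*
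2. *A level probe. With $\kappa=c_0C\epsilon$, it has $\bar H=0$, $\bar W\le\kappa\epsilon/100$, and for every $\delta\in\mathbb R^C$,*
$$|\mathbb EH(\xi+\delta,\xi'+\delta)|\ge\tfrac{\kappa}{12}\min\{1,|\delta|/\sqrt C\}.$$

Both lemmas are proved in Appendix A.

**The Optimal Radius.** The main theorem applies whenever the signals change little from one sample to the next, compared with the noise. They may oscillate many times over the record.

**Theorem 3.4 (Optimal DTW Certification).** *Let $1/T\le\eta\le1$. Let $\mu,\nu:[1,T]\to\mathbb R^C$ be $\eta\sigma$-Lipschitz and bounded in norm by $B\sigma$. Put $\Delta=K_{B,C}\,\sigma^2\eta^{1/4}T$.*

*(a) If $\Delta\le e^2\le c\Lambda$, the detector of Section 3.3 certifies the correct label at radius $e$ with probability at least $1-\exp(-T^{1/4})$ on each class. It does not depend on $\nu$.*

*(b) For every $e>0$, every detector has $A_0+A_1\le1+(K\Lambda+\Delta)/e^2$.*

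*Consequently $e^*\asymp\sqrt\Lambda$, with universal constants, whenever $c\Lambda\ge\Delta$.*

*Proof sketch.* For (a), each segmentation of the input defines an alignment $\varphi$. On anomalous data the clock probes collect the second term of (1), and the level probes collect the first. For (b), follow a good alignment block by block. Where the signals and speeds are close, use Lemma 3.2. Elsewhere, collapse each block to one point. Appendix B gives the complete proof.

Weak anomalies with rapidly changing signs fall within the error $\Delta$, and they obey a different law.

**Theorem 3.5 (Weak Anomalies).** *Let $\mu=0$ and $\beta=\min\{2,1+2/C\}$. Suppose that $0<a\le1$ and $a^\beta\sqrt T\ge K_C$.*

*(a) If $|\nu(t)|\le\sigma$ for all $t$ and $\|\nu\|=a\sigma\sqrt T$, then*
$$e^*\ge c_C\,\sigma a^\beta\sqrt T/\log T.$$
*For $C\le2$ this holds without the logarithm, using a detector that depends on $\nu$ only through $a$.*

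*(b) Fix vectors $v_t$ of norm $a\sigma$, and let $\nu(t)=\omega_tv_t$. For all but a fraction $1/T$ of the sign patterns $\omega\in\{\pm1\}^T$, some coupling has $\mathbb E\,\mathrm{DTW}(X,Y)^2\le K_C\,\sigma^2a^{2\beta}T\log^5T$. Hence*
$$e^*\le K_C\,\sigma a^\beta\sqrt T\log^{5/2}T.$$

The proof is in Appendix C.

### 3.3 DTW-Certified Defense Implementation

**Construct the score.** Rescale so that $\sigma=1$. Let
$$M=\lceil\eta^{3/4}T\rceil,\qquad \ell=(T-1)/M,\qquad \mu_j=\mu(1+j\ell).$$
Let $\mathcal P$ contain both probes of Lemma 3.3 for each $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\ge\eta$. A *segmentation* divides the steps $\{1,\dots,T-1\}$ into consecutive, possibly empty, intervals $I_1,\dots,I_M$. For $\theta\in\{-1,0,1\}$, define
$$S_\theta(x)=\min_{I_1,\dots,I_M}\sum_{j=1}^M\max_{(H,W)\in\mathcal P}\Big[\Big|\sum_{t\in I_j}H(x_t-\mu_j,x_{t+1}-\mu_j)-\ell\bar H\Big|+\theta\sum_{t\in I_j}W(x_t,x_{t+1})-\ell\bar W\Big]_+.\tag{4}$$
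The anomaly score is $S_0$, and the detector flags $x$ when $S_0(x)>\gamma$. Theorem 3.4 uses $\gamma=3e^2$. Given the constants $\bar H$ and $\bar W$, prefix sums and dynamic programming evaluate (4) in $O(CMT^2\log T)$ operations.

**Bound the score on a DTW ball.** The certificate needs no assumption on the data.

**Lemma 3.6.** *For all series $x$ and $x'$,*
$$S_{-1}(x)-2\,\mathrm{DTW}(x,x')^2\le S_0(x')\le S_1(x)+2\,\mathrm{DTW}(x,x')^2 .$$

*Proof.* Fix an optimal warping path. Dividing its moves into $M$ consecutive groups induces segmentations $(I_j)$ of $x$ and $(I'_j)$ of $x'$. Every segmentation of either series arises in this way.

For a move from $(i,k)$ to $(i',k')$ in group $j$, apply (3) to $(x_i-\mu_j,x_{i'}-\mu_j)$ and $(x'_k-\mu_j,x'_{k'}-\mu_j)$. A series that does not advance contributes zero to $H$ and $W$. Therefore the $H$-sums of $x$ over $I_j$ and of $x'$ over $I'_j$ differ by at most
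$$\sum_{t\in I_j}W(x_t,x_{t+1})+b_j,$$
where $b_j$ adds the squared distances at both ends of each move in the group. The $b_j$ do not depend on the probe, and $\sum_jb_j\le2\,\mathrm{DTW}(x,x')^2$. Now maximize over probes, sum over $j$, and minimize over segmentations. ∎

Thus $x$ is certified normal at radius $e$ if $S_1(x)+2e^2\le\gamma$, and certified anomalous if $S_{-1}(x)-2e^2>\gamma$.

## 4 Consequences

**Tighter lower bounds cannot repair $\ell_2$ transfer.** Call $x$ *transfer-certified* at radius $e$ if $\mathcal B(x,e)$ lies in a closed Euclidean ball centered at $x$ on which the detector is constant. Lemma 3.2 of [1] produces certificates of this form, whichever DTW lower bound is used.

**Proposition 4.1.** *Fix $C$, $\sigma$ and $e>0$. Let $\mu,\nu$ be $\sigma$-Lipschitz, with samples satisfying $\|\mu-\nu\|\le2\sigma\sqrt{CT}$. For every detector, the probabilities that $X$ and $Y$ are correctly transfer-certified sum to at most $1+o(1)$ as $T\to\infty$.*

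*Proof.* With probability $1-o(1)$, some $t\le\sqrt T$ has $|X_t-X_{t+1}|\le e$. Delete $X_{t+1}$ and repeat $X_T$. The result lies in $\mathcal B(X,e)$. Its squared Euclidean distance from $X$ is $\sum_{t<i<T}|X_i-X_{i+1}|^2$, which exceeds $CT$ with probability $1-o(1)$ by Chebyshev's inequality. The same holds for $Y$. Both Euclidean balls must therefore have radius above $\sqrt{CT}$. If $X$ and $Y$ are given the same noise, these balls intersect. ∎

This argument needs only a warping window of size one. By contrast, for $\mu=0$ and a constant offset of norm $\sigma$, we have $\Lambda=\sigma^2(T-1)$. Theorem 3.4 then certifies radius $c\sigma\sqrt T$ for large $T$.

**Sensor noise is the source of robustness.** The distance $\Lambda$ is nondecreasing in $\sigma$ and never exceeds $C\sigma^2T$. As two fixed Lipschitz waveforms are sampled more finely, $e^*$ is eventually at most $K\sigma\sqrt{CT}$, however large the anomaly. Noise added by a trusted sensor can raise this ceiling. Smoothing after the attack cannot, since it only produces another detector.

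**More channels make a better clock.** Let $\mu$ be a linear ramp of height $8\sigma\sqrt C/\epsilon$, where $0<\epsilon\le1/2$. Let $\varphi_0$ be the tent function with slopes $\pm\epsilon$. Define a pure timing anomaly by $\nu(s-\varphi_0(s))=\mu(s+\varphi_0(s))$.

Taking $\varphi=\varphi_0$ gives $\Lambda\le\sigma^2T\psi(\epsilon)$. Any alignment either reaches height $\epsilon(T-1)/8$, so that (2) bounds its warping cost from below, or saturates the first term of (1) on the middle half. Hence $e^*\asymp\sigma\sqrt{T\psi(\epsilon)}$ for large $T$.

In one channel, an alignment that follows the graph of a warp $\tau$ has
$$\int\psi(|\varphi'|)=\int\frac{(1-\tau')^2}{2(1+\tau')}\asymp\int\big(1-\sqrt{\tau'}\big)^2,$$
which is the Hellinger form of the Fisher–Rao penalty.

**DTW attacks are polynomially stronger than $\ell_2$ attacks.** Take $C\le2$ and $a=K_CT^{-1/4}$ in Theorem 3.5(b). The optimal $\ell_2$ radius has order $\sigma T^{1/4}$. Yet a root-mean-square DTW cost of $O(\sigma\log^{5/2}T)$ turns the anomalous data into data with exactly the normal law. For these anomalies, knowing the waveform improves the radius by at most logarithmic factors.

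## 5 Conclusion and Limitations

For oversampled signals in Gaussian noise, the elastic distance (1) determines the best DTW radius, and a deterministic one-class detector attains it. Typical weak, rough anomalies have a polynomially smaller radius under DTW than under $\ell_2$.

The optimality results assume white Gaussian noise and a known normal model. The certificates remain valid under any warping window, but the matching attacks use unconstrained DTW. Theorem 3.5 leaves a polylogarithmic gap, and its detector for $C\ge3$ is not claimed to be efficient. The constants are not optimized and we report no experiments, so we claim no improvement on short benchmark windows.

## A Proofs of Lemmas 3.2 and 3.3

We use Talagrand's inequality [13]. If $G$ has density $p$ relative to white noise, it can be coupled with white noise $U$ so that
$$\mathbb E\|G-U\|^2\le2\,\mathbb E\log p(G)\le2\log\mathbb E\,p(U)^2.\tag{5}$$
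The second step is Jensen's inequality.

### Proof of Lemma 3.2

Let $R$ be the inverse of $r\mapsto-\log\mathbb P(|\xi|>r)$. The density of $|\xi|$ is log-concave, and hence so is its tail. Thus $R$ is concave and increasing, with $R(0)=0$. For $t\le1$, a change of variables gives
$$\mathbb P(|\xi|\le2t\sqrt C)\ge t^C\,\mathbb P(|\xi|\le2\sqrt C)\ge\tfrac34t^C.$$
Therefore $R(s)\le\frac43R(\frac34s)\le3\sqrt C\,s^{1/C}$ for $s\le1$.

The vectors $(V_{2i-1}\pm V_{2i})/\sqrt2$, for $i\le q$, are independent standard Gaussians. Write the lengths of the differences as $R(E_i)$, where the $E_i$ are independent unit exponentials. Let $E_*=E_{i^*}$ be their minimum. Keep the sums and the directions of the differences, and replace each $E_i$ by $E_i-E_*$.

Given $i^*$ and $E_*$, the other values $E_i-E_*$ are again independent unit exponentials. Pair $i^*$ now consists of two equal samples with law $\mathcal N(0,I_C/2)$. The new sequence is therefore $G^{(J)}$, with $J=2i^*-1$ and $G$ as in item 1.

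By concavity,
$$R(s+E_*)-R(s)\le\max\{1,qE_*\}\,\min\Big\{R(1/q),\frac{R(s)}{qs}\Big\},$$
where the first term of the minimum is used at $s=0$. The variable $qE_*$ is a unit exponential, and $R(s)/s\le R(1)$ for $s\ge1$. Square and sum over the pairs, splitting the integral over $s$ at $1/q$ and $1$. This gives
$$\mathbb E\|V-G^{(J)}\|^2\le KC\Big(q^{-2/C}+\frac1q\int_{1/q}^1s^{2/C-2}\,ds+\frac1q\Big)\le Kq\,\psi(1/q).$$

The density of $\mathcal N(0,I_C/2)$ relative to $\mathcal N(0,I_C)$ has second moment $(4/3)^{C/2}$. The density $p$ of $G$ averages $q$ such factors on distinct coordinates. So
$$\log\mathbb E\,p(U)^2\le\log\big(1+(4/3)^{C/2}/q\big).$$
For $C=1$ this is at most $2/q$. For $C\ge2$ it is at most $\frac23Cq^{-2/C}$, because $1+b^{C/2}\le(1+b)^{C/2}$ for $b\ge0$. In both cases it is at most $2q\psi(1/q)$. Take $U$ from (5), and use $\|G^{(J)}-U^{(J)}\|^2\le2\|G-U\|^2$. ∎

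### Proof of Lemma 3.3

Multiplying the maximum Gaussian density by the volume of a ball gives, for every $\delta\in\mathbb R^C$,
$$\mathbb P(|\xi-\xi'+\delta|\le r)\le(2r/\sqrt C)^C.\tag{6}$$
Let $\rho(r)=\min\{1,(r-1)_+\}$.

**Clock probe.** Put $\zeta=\sqrt{2\kappa}$. Let $h:[0,\infty)\to[0,1]$ be $(1/\zeta)$-Lipschitz and vanish on $[0,\zeta]$. Let $\mathrm{Lip}(r)$ be its Lipschitz constant within distance $\zeta$ of $r$. With $r=|y-z|$, set
$$H=\kappa h(r),\qquad W=\tfrac12\kappa^2\,\mathrm{Lip}(r)^2\le\kappa/4.$$
Both vanish at $r=0$.

Let $r'=|y'-z'|$. If $|r-r'|>\zeta$, then $H$ changes by at most $\kappa\le(r-r')^2/2$. Otherwise it changes by at most $\kappa\,\mathrm{Lip}(r)|r-r'|\le W+(r-r')^2/2$. Since $(r-r')^2/2\le|y-y'|^2+|z-z'|^2$, inequality (3) holds. It remains to choose $h$.

- For $C=1$, take $h(r)=\rho(8r)$. Then $\bar W\le32\kappa^2\le\kappa\epsilon/8$.
- For $C\ge3$, take $h(r)=\rho(r/\zeta)$. The slack vanishes for $r>3\zeta$, and (6) gives $\mathbb P(|\xi-\xi'|\le3\zeta)\le\epsilon/2$. So $\bar W\le\kappa\epsilon/8$.
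- For $C=2$, put $\lambda=1+\log(1/\epsilon)$ and $g=\frac14\exp(-\lambda/4)$. Then $\zeta=0.02\sqrt{\epsilon\lambda}\le g/4$. Let $h$ equal $0$ below $g$, equal $1$ above $1/4$, and be linear in $\log r$ in between. We have $\mathrm{Lip}(r)\le8/(\lambda r)$ on $[g/2,1/2]$ and $\mathrm{Lip}(r)=0$ elsewhere. The density of $|\xi-\xi'|$ is at most $r/2$, so
$$\bar W\le16\kappa^2\lambda^{-2}\log(1/g)\le32\kappa^2/\lambda\le\kappa\epsilon/8.$$

In each case (6) shows that $h(|\xi-\xi'|)=1$ with probability at least $1/2$. Hence $\bar H\ge\kappa/2$.

**Level probe.** Let $\Pi(y)$ be the projection of $y/(3\sqrt C)$ onto the unit ball. Set
$$H(y,z)=\kappa\,\rho\big(8|y-z|/\sqrt C\big)\,\Pi(y),\qquad W(y,z)=\frac{36\kappa^2}{C}\,\mathbb 1\{y\ne z\}.$$
The map $H$ is $(12\kappa/\sqrt C)$-Lipschitz, which gives (3) when $y\ne z$. When $y=z$, either $H(y',z')=0$ or $|y-y'|^2+|z-z'|^2\ge C/128\ge\kappa$. So (3) holds there too. Symmetry gives $\bar H=0$, and $\bar W=36c_0\kappa\epsilon\le\kappa\epsilon/100$.

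For a unit vector $u$, the function $t\mapsto\langle H(\xi+tu,\xi'+tu),u\rangle$ is nondecreasing, because projection onto a convex set is monotone. With probability at least $1/4$, both $|\xi-\xi'|\ge\sqrt C/4$ and $|\xi|\le2\sqrt C$ hold. On that event the function has slope $\kappa/(3\sqrt C)$ on $[0,\sqrt C]$. Taking $u=\delta/|\delta|$ proves the last claim. ∎

## B Proof of Theorem 3.4

Here $O(\cdot)$ may depend on $B$ and $C$, while $c$ and $K$ remain universal.

We may assume that $\eta$ is below a small universal constant. Otherwise, enlarging $K_{B,C}$ makes (a) vacuous, since $\Lambda\le CT$. It also gives (b), by Lemma 3.1 with equal noises and $x'=X$.

Now $\frac14\eta^{-3/4}\le\ell\le\eta^{-3/4}$ and $M\ge T^{1/4}$. Each of $\eta\ell$, $\sqrt{(\log\ell)/\ell}$ and $\ell/T$ is $O(\eta^{1/4})$.

### Part (a)

**Concentration.** Let the input be $X$ or $Y$. Choose a segmentation, a probe for each segment, and a sign for each coordinate of each $H$-sum and $W$-sum in (4). There are $\ell^{O(M)}$ choices. For each choice, changing one sample changes the signed total of all these sums by $O(1)$.

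By the bounded-differences inequality and a union bound, with probability at least $1-\exp(-M)$ every signed total is within
$$O\big(\sqrt{TM\log\ell}\big)=O(\eta^{1/4}T)$$
of its mean. On this event, replacing every inner sum in (4) by its expectation changes $S_{\pm1}$ by $O(\eta^{1/4}T)$. We make this replacement below. We also use that shifting a standard Gaussian vector by $v$ changes the mean of a function bounded by $C$ by $O(|v|)$.

**Normal data.** Take $I_j=\mathbb Z\cap((j-1)\ell,j\ell]$. On this segment, $\mu$ is within $O(\eta\ell)$ of $\mu_j$. The expected sums are therefore $\ell\bar H$ and $\ell\bar W$, up to $O(1+\eta\ell^2)$. It follows that $S_1(X)\le\Delta$.

**Anomalous data.** Fix any segmentation. Put
$$n_j=|I_j|,\qquad v_j=1+n_1+\dots+n_j,\qquad N_j=\ell+n_j,\qquad \epsilon_j=|\ell-n_j|/N_j.$$
The polygon through the points $(1+j\ell,v_j)$ has the form $(s+\varphi(s),s-\varphi(s))$ for an admissible $\varphi$. Its $j$-th piece has $s$-length $N_j/2$, and $|\varphi'|=\epsilon_j$ there. Let $\Lambda_j$ be the integral in (1) over this piece. Let $F_j\ge0$ be the $j$-th summand of (4) with $\theta=-1$.

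If $\epsilon_j\ge2\eta$, use the clock probe with $\epsilon\in(\epsilon_j/2,\epsilon_j]$. It sees only increments, whose means have norm at most $\eta$. Thus
$$F_j\ge|n_j-\ell|\bar H-N_j\bar W-O(\eta N_j)\ge cN_j\psi(\epsilon_j)-O(\eta N_j).\tag{7}$$
The final bound is trivial if $\epsilon_j<2\eta$.

If $\epsilon_j>1/3$, the first term of the integrand in (1) is at most $C\le9\psi(\epsilon_j)$. So (7) controls all of $\Lambda_j$.

Suppose instead that $\epsilon_j\le1/3$, so that $\ell/2\le n_j\le2\ell$. Put $\alpha_j=\min\{1,|\nu(v_j)-\mu_j|/\sqrt C\}$. Both signals vary by $O(\eta\ell)$ on the piece, so the first term of the integrand is $C\alpha_j^2+O(\eta\ell)$. If $\alpha_j\ge2\eta$, the level probe with $\epsilon\in(\alpha_j/2,\alpha_j]$ gives
$$F_j\ge\frac{n_j\kappa\alpha_j}{12}-\frac{N_j\kappa\epsilon}{100}-O(\eta\ell N_j)\ge cN_jC\alpha_j^2-O(\eta\ell N_j),$$
because $n_j\ge N_j/3$. Again the final bound is trivial if $\alpha_j<2\eta$.

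In all cases $F_j\ge c_1\Lambda_j-O(\eta^{1/4}N_j)$ for a universal $c_1>0$. Summing over $j$ and minimizing over segmentations gives $S_{-1}(Y)\ge c_1\Lambda-\Delta$.

Take $c=c_1/7$ in the theorem. Then $S_1(X)\le e^2$ and $S_{-1}(Y)\ge6e^2$. Lemma 3.6 certifies both labels at the threshold $\gamma=3e^2$.

### Part (b)

Choose $\varphi$ whose integral in (1) is at most $\Lambda+1$. Replace it by $\operatorname{sign}(\varphi)(|\varphi|-\ell)_+$. This does not increase $|\varphi'|$, and it adds $O(\eta\ell T)$ to the integral. Now $\varphi=0$ on $[1,1+\ell]$.

Let $s_j=1+j\ell$, $u_j=s_j+\varphi(s_j)$ and $v_j=s_j-\varphi(s_j)$. Piece $j$ consists of the block of $X$ indexed by $(u_{j-1},u_j]$ and the block of $Y$ indexed by $(v_{j-1},v_j]$. Index $1$ is added to both blocks of piece $1$. The block sizes satisfy $m_j+n_j=2\ell+O(1)$. Put
$$\epsilon_j=\frac{|m_j-n_j|}{m_j+n_j},\qquad \delta_j=\mu(u_j)-\nu(v_j).$$
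Up to $O(1/\ell)$, the ratio $\epsilon_j$ is at most the average of $|\varphi'|$ on $[s_{j-1},s_j]$. By (2) and the Lipschitz assumption,
$$\sum_j(m_j+n_j)\big(\min\{|\delta_j|^2,C\}+\psi(\epsilon_j)\big)\le K\Lambda+O(\eta^{1/4}T).\tag{8}$$

We couple the pieces independently and build $x'$ by concatenation. *Cost* means the expected sum of squared distances along the two warping paths. Each piece $j\ge2$ is treated in one of two ways.

**Merge, if $\epsilon_j\le1/3$ and $|\delta_j|^2\le C$.** By symmetry suppose that $m_j\ge n_j$. Let $k=m_j-n_j$, so $k\le m_j/2$. If $k=0$, use identical noises. Otherwise put $q=\lfloor m_j/(2k)\rfloor$, and note that $1/q\le8\epsilon_j$. Apply Lemma 3.2 to $k$ disjoint stretches of length $2q$ in the noise of $X$. Replace each stretch by its $U$, and copy the remaining entries. This produces white noise of length $n_j$, which we use for $Y$.

Append the shorter block to $x'$. The noise contributes at most $Kkq\,\psi(1/q)\le Km_j\psi(\epsilon_j)$ to the cost. The signals contribute at most $2m_j(|\delta_j|+4\eta\ell)^2$.

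**Collapse, otherwise.** Use independent noises, and append the two points $\mu(u_j),\nu(v_j)$ to $x'$. Match the whole $X$-block to the first point and the whole $Y$-block to the second. In each path, match any remaining point to the most recent sample. The cost is at most $(m_j+n_j)(C+4\eta^2\ell^2)+O(1)$. In this case $C\le9(\min\{|\delta_j|^2,C\}+\psi(\epsilon_j))$.

By (8), the pieces $j\ge2$ cost at most $K\Lambda+O(\eta^{1/4}T)$ in total.

**Restore the length.** In piece $1$, couple $X_t$ and $Y_t$ maximally, independently over $t$. Each pair then coincides with probability at least some $p_B>0$. Begin $x'$ with this $X$-block, matched diagonally at cost $O(\ell)$.

Every piece has contributed at most $(m_j+n_j)/2$ points, so $x'$ has length at most $T$. Bring its length to $T$ by repeating a sample of piece $1$ that minimizes $|X_t-Y_t|$. This costs at most
$$T(1-p_B)^{\ell-1}\,\mathbb E|X_1-Y_1|^2=O(T/\ell).$$
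The total cost is at most $K\Lambda+\Delta$, and Lemma 3.1 proves (b). ∎

## C Proof of Theorem 3.5

Write $L=\log T$ and $\nu_t=\nu(t)$. The hypotheses make $T$ large in terms of $C$, and they give $a^2T\ge T^{1-1/\beta}$.

### Part (a), for $C\le2$

Let $h(v)=1-\exp(-|v|^2/4)$, and define
$$Q(x)=\sum_{t<T}h(x_t-x_{t+1})\,h(x_t+x_{t+1}).$$
The summand is Lipschitz and vanishes on repeated samples. A warping path has fewer than $2T$ pairs. Summing along it and applying Cauchy–Schwarz gives
$$|Q(x)-Q(x')|\le K\sqrt T\,\mathrm{DTW}(x,x').$$

The vectors $\xi-\xi'$ and $\xi+\xi'$ are independent, and
$$\mathbb Eh(\xi\pm\xi'+\delta)=1-2^{-C/2}\exp(-|\delta|^2/8).$$
Since $|\nu_t\pm\nu_{t+1}|\le2$, it follows that
$$\mathbb EQ(Y)-\mathbb EQ(X)\ge c\sum_{t<T}\big(|\nu_t-\nu_{t+1}|^2+|\nu_t+\nu_{t+1}|^2\big)\ge c_2a^2T$$
for a universal $c_2>0$. Both variances are at most $3T$. By Chebyshev's inequality, thresholding $Q$ at $\mathbb EQ(X)+c_2a^2T/2$ gives $A_0,A_1\ge3/4$ at radius $ca^2\sqrt T$.

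### Part (a), for $C\ge3$

For a small $c>0$, put
$$k=\lfloor ca^2T/L\rfloor\ge1,\qquad g=\tfrac12\big(k/(10T)\big)^{1/C},\qquad e=\tfrac12g\sqrt k.$$
Then $e\ge c_Ca^\beta\sqrt T/L$.

A *matching* is a set of at least $T-4k$ index pairs that increases strictly in both coordinates. There are at most $(T+1)^{8k}$ matchings. Call a normal series $x$, or an anomalous series $y$, *typical* if at most $k$ of its increments have norm below $g$ and every matching $\mathcal M$ satisfies, respectively,
$$\Big|\sum_{(i,j)\in\mathcal M}\langle x_i,\nu_j\rangle\Big|\le\frac{\|\nu\|^2}8,\qquad \Big|\sum_{(i,j)\in\mathcal M}\langle y_j-\nu_j,\nu_j\rangle\Big|\le\frac{\|\nu\|^2}8.$$
By (6) and Markov's inequality, the increment condition fails with probability at most $1/10$. The matching condition fails with probability at most $2(T+1)^{8k}\exp(-a^2T/128)\le1/10$.

Suppose that some $x'$ lies within DTW distance $e$ of a typical $x$ and a typical $y$. On an optimal path from $x$ to $x'$, consider the moves that advance only $x$. The squared increments of $x$ over these moves sum to at most $4e^2=g^2k$. There are therefore at most $2k$ such moves. The first pair and the pairs entered diagonally then match at least $T-2k$ samples of $x$ to distinct samples of $x'$.

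The same holds for $y$. Composing through $x'$ gives a matching with $\sum_{\mathcal M}|y_j-x_i|^2\le4e^2\le k$. Hence
$$\sqrt k\,\|\nu\|\ge\sum_{\mathcal M}\langle y_j-x_i,\nu_j\rangle\ge\tfrac34\|\nu\|^2-4k.$$
This is impossible when $c$ is small. So the detector that flags exactly the radius-$e$ balls around typical anomalous series has $A_0,A_1\ge4/5$.

### Part (b)

Let $q=\lfloor c/(aL)^2\rfloor$ for a small $c>0$. If $q=0$, equal noises give $\mathrm{DTW}(X,Y)^2\le a^2T\le Ka^4L^2T$, which suffices. Otherwise put $m=\lfloor T/(4q)\rfloor\ge1$. Divide time into $2m$ zones of length $2q$ and a remainder shorter than $4q$.

We use [16, Proposition 3.1], in the form given in [14, Lemma 2.3 and (2.18)], with the steps relabeled as $0$ and $1$. It provides random bits $b_1,\dots,b_m$ whose partial sums $P_j$ satisfy
$$\mathbb P(P_{j+k}=n\mid P_0,\dots,P_j)\le KL/k\tag{9}$$
for all $n$ and all $0\le j<j+k\le m$. Draw these bits independently of $Y$. Extend them by $b_{2m+1-j}=1-b_j$, so that $P_{2m-j}=m-j+P_j$ for $0\le j\le m$.

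**Delete at hidden times.** In each zone with $b_j=1$, replace the noise of $Y$ by the sequence $G$ of Lemma 3.2, and delete the signal sample at position $J+1$ of that zone. Exactly $m$ samples are deleted. Call the resulting series $Y'$, and let $\tau(1)<\dots<\tau(T-m)$ be the surviving indices.

Given $\tau$, the entries $Y'_t$ are independent Gaussians with means $\nu_{\tau(t)}$. Their covariance is $I_C/2$ at merged positions and $I_C$ elsewhere. Repeating the merged entries of $Y'$ recovers $Y$ with expected squared error at most
$$KT\psi(1/q)+8ma^2.\tag{10}$$

**The shortened series is almost white.** Let $p$ be the density of $Y'$ relative to white noise $U$. Take two Gaussians with means $v,v'$, and integrate the product of their density ratios against $\mathcal N(0,I_C)$. The result is:

- $\exp\langle v,v'\rangle$, if both have covariance $I_C$;
- $\exp(\langle v,v'\rangle-|v'|^2/4)$, if the first has covariance $I_C/2$ and the second has $I_C$;
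- $(4/3)^{C/2}\exp\big(\tfrac43\langle v,v'\rangle-\tfrac13|v|^2-\tfrac13|v'|^2\big)$, if both have covariance $I_C/2$.

Each exponent is at most $\langle v,v'\rangle$. Let $\tau'$ be an independent copy of $\tau$. Let $N_0$ count the $t$ with $\tau(t)=\tau'(t)$, and let $N_1$ count the positions $t$ that are merged in both copies. Then
$$\mathbb E\,p(U)^2\le\mathbb E_{\tau,\tau'}\Big[(4/3)^{CN_1/2}\exp\sum_t\langle\nu_{\tau(t)},\nu_{\tau'(t)}\rangle\Big].$$

The partial map $\tau(t)\mapsto\tau'(t)$ is strictly increasing. Apart from its fixed points, its graph is therefore a disjoint union of paths. For uniform $\omega$, the products $\omega_{\tau(t)}\omega_{\tau'(t)}$ along these paths are independent uniform signs. Since $\cosh(a^2)\le\exp(a^4/2)$,
$$\mathbb E_\omega\mathbb E\,p(U)^2\le\exp(a^4T/2)\;\mathbb E\big[(4/3)^{CN_1/2}\exp(a^2N_0)\big].\tag{11}$$

*Bounding $N_0$.* Let $P'$ be the partial sums for $\tau'$, and let $N$ count the $j\in\{0,\dots,m\}$ with $|P_j-P'_j|\le1$. A common value $\tau(t)=\tau'(t)$ in zone $j$ forces $|P_{j-1}-P'_{j-1}|\le1$. The differences $P_j-P'_j$ are symmetric about $j=m$. Hence $N_0\le4qN+4q\le8qN$.

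Condition on $P'$. By (9), given $P_0,\dots,P_j$, the expected number of counted indices from $j$ onward is at most $KL^2$. Expanding $N^r$ over ordered tuples and conditioning successively gives $\mathbb EN^r\le r!\,(KL^2)^r$. Since $qa^2\le c/L^2$, we get $\mathbb E\exp(2a^2N_0)\le2$ for small $c$.

*Bounding $N_1$.* Condition on $\tau'$ and on the bits of $\tau$. The $m$ merged positions of $\tau$ are then independent. Each is uniform on $q$ points within a window of $2q-1$ consecutive positions. Every shortened zone of $\tau'$ has length at least $2q-1$ and contains at most one merged position. So each window contains at most two of them, and
$$\mathbb E(4/3)^{CN_1}\le\big(1+2(4/3)^C/q\big)^m\le\exp(K_Ca^4L^4T).$$

Apply Cauchy–Schwarz to (11), and then Markov's inequality in $\omega$. For all but a fraction $1/T$ of the sign patterns,
$$\log\mathbb E\,p(U)^2\le K_Ca^4L^4T+2L.\tag{12}$$
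Fix such a pattern, and couple $Y'$ with white noise $U$ by (5).

**Restore the length.** Choose $m$ fixed disjoint stretches of length $2q-1$ in $U$. Extend each to length $2q$ by sampling $(V,J)$ from its conditional law given $U$ in Lemma 3.2. The result $X$ is white noise of length $T$. Repeating one entry in each stretch of $U$ recovers $X$ with expected squared error at most $KT\psi(1/q)$.

Both $X$ and $Y$ are now close to expansions of $U$ in which each entry appears at most twice. Align them through these entries. The resulting warping path uses each sample of $X$ and of $Y$ at most twice. By (10) and (12),
$$\mathbb E\,\mathrm{DTW}(X,Y)^2\le K_C\big(T\psi(1/q)+ma^2+a^4L^4T+L\big).$$
Finally, $1/q\le Ka^2L^2$, $\psi(1/q)\le K_Cq^{-\beta}L$ and $a^{2\beta}T\ge1$. The right side is therefore at most $K_Ca^{2\beta}TL^5$. Lemma 3.1 with $x'=X$ gives the bound on $e^*$. ∎
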